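# Globally Optimal Training of Spiking Networks with a Margin: One Logarithm per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a parallel spiking neural network (SNN) is a convex problem over the dictionary of realizable spike patterns. That dictionary can be exponentially large, so it is sampled, and global optimality is lost. We determine the cost of global optimality for feedforward leaky integrate-and-fire networks with a fixed leak, $L$ hidden layers and bounded inputs, when normalized membrane potentials keep a constant margin $\gamma$ from threshold on the training set. Widths and input dimension are unrestricted. For $n$ sequences of length $T$ and fixed $L$, we compute the complete dictionary and an exact optimum of the regularized squared loss in time $\exp(O(\log^L(nT)))$ times a polynomial. For small constant margins the exponent $L$ is optimal: the number of sequences that can be shattered is $\Theta((\gamma^{-2}\log T)^L)$. For $L\ge2$, the randomized Exponential Time Hypothesis also rules out any constant-factor approximation in time $\exp(\log^{L-\varepsilon}N)$, where $N$ is the input length. The reset causes this hierarchy. If it is limited to a small fraction of the margin, exact training takes polynomial time at every fixed depth.

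## 1 Introduction

A leaky integrate-and-fire (LIF) neuron accumulates input, fires when its potential reaches a threshold, and then lowers that potential by a reset. Firing is discontinuous, so networks of such neurons are usually trained with surrogate gradients (Neftci et al., 2019). These do not certify the quality of the result.

Anonymous (2026) offers a route to a certificate. For a sum of parallel LIF subnetworks, training reduces to a Lasso over the *spike dictionary*, the set of final spike patterns that a subnetwork can produce on the data. Each pattern is stored with a *witness* that realizes it. The cost bound given there for building the dictionary is exponential in the number of samples times the width. The implemented method therefore uses random or pretrained witnesses, and its distance from the optimum is left open.

Some restriction is needed to make the dictionary small, since wide subnetworks realize all $2^n$ patterns on generic data (Udupi et al., 2026). We leave widths and input dimension free and require a margin. On the training set, each potential must stay away from threshold by a fixed fraction of the neuron's parameter norm. This condition is scale invariant, and it ensures that small relative errors in the weights change no spike.

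Under this condition, each hidden layer multiplies the *logarithm* of the dictionary size by about $\gamma^{-2}\log T$. Sparsifying a network layer by layer gives an upper bound of this form, and one might expect the repeated logarithm to be an artifact of union bounds. We prove that it is real. The reset lets a neuron hold one bit in the phase of an oscillation. With that bit it can search over time through a code stored by the layer below, and this can be repeated at every layer.

Our contributions, for a fixed leak, margin and depth, are the following.

- **Algorithm.** We compute the exact optimum over margin networks of all widths in quasi-polynomial time, and in polynomial time for one hidden layer (Theorem 3.1). For Lipschitz losses, we bound the gap to any other network of the same depth by how often that network lacks a margin (Corollary 3.2).
- **Optimality.** For $\gamma\le10^{-3}$, with resets up to $40\gamma$ allowed, the dictionary bound is tight in both $\gamma$ and $T$ (Theorem 4.2). For $L\ge2$, the power of the logarithm in the running time is optimal under the randomized Exponential Time Hypothesis (Theorem 4.3).
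- **Role of the reset.** If resets are at most $(1-\beta)\gamma/2$, where $\beta$ is the leak, exact training is polynomial at every fixed depth (Theorem 3.3). This includes deep threshold networks of unbounded width with a margin.

## 2 Related Works

### 2.1 Training Spiking Networks and Margin Classifiers

When all spikes are prescribed and the leak is known, recovering weights is a linear problem (Rostro-Gonzalez et al., 2009). Rubin & Sompolinsky (2022) study maximal margins for prescribed output spikes. In our setting the hidden spikes, and even the number of hidden neurons, are unknown. Zhang & Zhou (2026) give Rademacher bounds for SNNs.

Ben-David & Simon (2000) learn a halfspace with constant margin by enumeration. Zhang et al. (2016; 2017) obtain learning guarantees for norm-bounded feedforward networks with Lipschitz activations. These results do not treat resets or compute the exact optimum of a deep network.

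Our covering lemma adapts the perceptron argument (Novikoff, 1962) and Maurey's sampling argument (Pisier, 1981). Both are standard in covering bounds (Bartlett, 1998; Zhang, 2002). Enumerating sparse approximations in quasi-polynomial time follows Lipton et al. (2003). The proof for weak resets uses an energy increment in the style of Frieze & Kannan (1999).

### 2.2 Convex Formulations and Their Complexity

Ergen et al. (2023) convexify threshold networks. Their enumeration is polynomial when the data rank and the widths are constant, and they also solve the regime in which every pattern is realizable. Anonymous (2026) extends the formulation to LIF networks. Udupi et al. (2026) bound the loss from sampling in shallow networks by a factor that depends on a kernel. For two-layer ReLU networks, Wang & Pilanci (2023) prove hardness of approximation and Kim & Pilanci (2024) analyze sampled relaxations. We know of no earlier tight bound on the spike dictionary that is independent of width and dimension and remains nontrivial in deep networks.

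Our lower bounds borrow two ideas. Storing a bit in the phase of an oscillator goes back to the parametron (Goto, 1959). Hiding labels behind random keys, so that soundness depends only on description length, is the approach of Hirahara (2022). The new ingredient is a recursive memory that attains the description-length bound at every depth.

## 3 Globally Optimal Training with a Margin

### 3.1 Notation and Preliminaries

The data are rational sequences $X_i=(x_i^1,\dots,x_i^T)$ with $x_i^t\in\mathbb R^d$ and $\|x_i^t\|_2\le1$, and rational labels $y_i$, for $i\in[n]$. We write $N\ge ndT$ for the bit length of the instance. A neuron with input sequence $(I^t)$ follows
$$U^t=\beta U^{t-1}+\langle w,I^t\rangle+b-rS^{t-1},\qquad S^t=\mathbb I\{U^t\ge0\},\qquad U^0=u,\quad S^0=0. \tag{1}$$
This is the recurrence of Anonymous (2026) with an explicit bias $b$, which accounts for a nonzero firing threshold.

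A *subnetwork* has $L$ layers of such neurons, with arbitrary widths and one neuron in the last layer. Layer 1 receives $x^t$, and each later layer receives the time-$t$ spikes of the preceding one. The *raster* of a neuron is its array of spikes in $\{0,1\}^{n\times T}$.

Multiplying $(w,b,r,u)$ by a positive number changes no spike. We therefore normalize every neuron so that
$$\|w\|_2\le1\ \text{ in layer 1},\qquad \|w\|_1\le1\ \text{ in later layers},\qquad |b|,|u|\le1,\qquad 0\le r\le1. \tag{2}$$
A normalized subnetwork has *margin $\gamma$ on $X$* if $|U^t|\ge\gamma$ for all its neurons and all $t\in[T]$.

Fix rationals $\beta\in[0,1)$, $\gamma\in(0,1]$ and $\bar r\in[0,1]$, and put $\kappa=1/(1-\beta)$. A normalized subnetwork is *admissible* if its leaks equal $\beta$, its resets are at most $\bar r$, and it has margin $\gamma$ on every $X_i$. The choice $\bar r=1$ adds no restriction to (2).

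The dictionary $\mathcal D_\gamma\subseteq\{0,1\}^n$ consists of the final spike vectors $\psi=(S^T(X_i))_{i\in[n]}$ of the last neurons of admissible subnetworks. A parallel network has any number of subnetworks, with final spike vectors $\psi_k$ and readout weights $\alpha_k$. Its objective is
$$\mathcal L\Big(\sum_k\alpha_k\psi_k,\,y\Big)+\lambda\|\alpha\|_1,\qquad\lambda>0. \tag{3}$$
This is the reduced weight-decay objective of Anonymous (2026, Theorem 3.6). Unless stated otherwise, $\mathcal L(f,y)=\frac1n\|f-y\|_2^2$. We let $\mathrm{OPT}_\gamma$ be the minimum of (3) over parallel networks with admissible subnetworks.

### 3.2 Exact Reconstruction at Every Width

The algorithm first lists sparse neurons whose rasters include all admissible rasters. It then tests each listed raster with a convex program, which either rejects it or returns an admissible witness. The second stage removes all loss from the first.

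**Theorem 3.1 (Exact training).** *There is an absolute constant $C$ such that, with*
$$\Lambda=\big(C\kappa^2\gamma^{-2}\log(2nT)\big)^L,$$
*we have $|\mathcal D_\gamma|\le e^\Lambda$. A deterministic algorithm lists $\mathcal D_\gamma$ with admissible witnesses and returns a network attaining $\mathrm{OPT}_\gamma$, in time $e^{O(\Lambda)}N^{O(1)}$.*

For $L=1$ the time is $(2nT)^{O(\kappa^2/\gamma^2)}N^{O(1)}$. Whole rasters are listed, so the same construction supports supervision at every timestep. The unfiltered list also competes with networks that have a margin on only part of the data.

**Corollary 3.2 (Gap to arbitrary networks).** *Let $\mathcal L$ be an average of convex 1-Lipschitz losses. In the same time one can construct at most $e^\Lambda$ subnetworks with the following property. Take any normalized parallel network with $L$ hidden layers and leaks in $[0,\beta]$. Let $\varepsilon_k$ be the fraction of training sequences on which its $k$-th subnetwork lacks margin $\gamma$. Then the minimum of (3) over the constructed subnetworks exceeds that network's objective by at most $\sum_k|\alpha_k|\varepsilon_k$.*

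Both statements are proved in Appendix A.

### 3.3 Weak Resets

The bound in Theorem 3.1 comes from preserving every spike of every retained neuron, because one wrong spike can alter a neuron's entire future. With a weak reset, errors fade. It then suffices to preserve most neurons at each time.

**Theorem 3.3 (Polynomial time for weak resets).** *Suppose $\bar r\le(1-\beta)\gamma/2$, and let $J=\lceil2(4\kappa/\gamma)^{L+1}\rceil$. Then $|\mathcal D_\gamma|\le C_{\beta,\gamma,L}(nT+1)^J$, and a network attaining $\mathrm{OPT}_\gamma$ can be found in time $C_{\beta,\gamma,L}N^{O(J)}$.*

*Conversely, for $\gamma\le1/2$ there are data with $T=1$ and $|\mathcal D_\gamma|\ge\binom nj$, where $j=\lfloor1/(4\gamma^2)\rfloor\lfloor1/(2\gamma)\rfloor^{L-1}$.*

For fixed $\beta$ and $L$, the worst-case dictionary thus grows polynomially with degree $\Theta(\gamma^{-L-1})$. The proof is in Appendix B.

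## 4 Lower Bounds

### 4.1 A Recursive Memory

Both lower bounds rest on a subnetwork that stores a long string in its weights and answers questions about it.

**Lemma 4.1 (Memory).** *Let $\gamma\le10^{-3}$, and let $m$ be the largest odd integer at most $(200\gamma)^{-2}$. Let $q\ge q_0(\beta,\gamma)$ and $T\ge2^{4Lq}$. Divide each string $g\in\{0,1\}^{(mq)^L}$ into blocks $g_j$ of $q$ bits. For some $d\le2^{2Lq}$ there exist:*

1. *for each $g$, a normalized $L$-layer subnetwork $\mathcal N_g$ with leak $\beta$ and resets at most $40\gamma$;*
2. *for all block indices $j,j'$ and each predicate $\Phi:\{0,1\}^{2q}\to\{0,1\}$, a length-$T$ sequence $X(j,j',\Phi)$ in the unit ball of $\mathbb R^d$, independent of $g$ and computable in time $T^{O(1)}$.*

*On $X(j,j',\Phi)$, every $\mathcal N_g$ has margin $\gamma$ and final spike $\Phi(g_j,g_{j'})$.*

The proof is in Appendix C.

### 4.2 Dictionary Size

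Let $V(T)$ be the largest $n$ for which some $n$ sequences of length $T$, in any dimension, have $\mathcal D_\gamma=\{0,1\}^n$. This is the VC dimension of margin subnetworks as a partial concept class (Alon et al., 2021).

**Theorem 4.2 (Capacity).** *Let $\gamma\le10^{-3}$ and $\bar r\ge40\gamma$. There are absolute constants $c,C>0$ such that, for $T\ge T_0(\beta,\gamma,L)$,*
$$\Big(\frac{c\log T}{L\gamma^2}\Big)^L\le V(T)\le\Big(\frac{C\kappa^2\log T}{\gamma^2}\Big)^L.$$

*Proof.* Apply Lemma 4.1 with $q=\lfloor(\log_2T)/(4L)\rfloor$, and take one sequence that reads each bit of $g$. The final spike vector of $\mathcal N_g$ is then $g$, so $V(T)\ge(mq)^L$.

Conversely, shattering $n$ sequences requires $n\ln2\le\Lambda$ by Theorem 3.1. For large $T$ this forces $n\le T$. Substituting that into $\Lambda$ gives the upper bound. ∎

### 4.3 Running Time

A large dictionary does not by itself exclude a fast algorithm that avoids listing it. We exclude such algorithms under the randomized Exponential Time Hypothesis (ETH). In its sparse form, this says that no bounded-error algorithm decides 3SAT with $v$ clauses in time $2^{o(v)}$ (see Impagliazzo et al., 2001).

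**Theorem 4.3 (The exponent $L$ is optimal).** *Assume randomized ETH. Fix $\beta$, $L\ge2$, rationals $0<\gamma'\le\gamma\le10^{-3}$, $\bar r\ge40\gamma$, and a rational $\varepsilon\in(0,1/4)$. For binary labels and $\lambda=\varepsilon$, no bounded-error algorithm running in time $\exp(O(\log^{L-\varepsilon}N))$ distinguishes*
$$\mathrm{OPT}_\gamma\le\varepsilon\qquad\text{from}\qquad\mathrm{OPT}_{\gamma'}\ge1/4.$$

Since $\varepsilon$ can be arbitrarily small, no constant-factor approximation lowers the exponent. This holds even if the algorithm may use any smaller constant margin. The proof is in Appendix D.

## 5 Analysis

The table collects the results for a fixed leak, depth and margin $\gamma\le10^{-3}$.

| Setting | Worst-case $\log\lvert\mathcal D_\gamma\rvert$ in terms of $nT$ | Exact training |
|---|---|---|
| One hidden layer | $\Theta(\log nT)$ | polynomial |
| $L$ layers, $\bar r\le(1-\beta)\gamma/2$ | $\Theta(\log nT)$ | polynomial |
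| $L\ge2$ layers, $\bar r\ge40\gamma$ | $\Theta(\log^L nT)$ | $\exp(O(\log^L N))$, with $L$ optimal under randomized ETH |

Width and input dimension do not enter the dictionary bounds. The change in complexity occurs when the reset becomes comparable to the margin. At that scale a neuron can sustain either of two oscillation phases while keeping its potential away from threshold.

## 6 Conclusion

With a constant margin and fixed depth and leak, the convex program for feedforward SNNs can be solved exactly, over all widths, in quasi-polynomial time. Each layer contributes one logarithm to the exponent. Strong resets make these logarithms necessary in the dictionary size and, under randomized ETH, in the running time. Weak resets remove all but one.

**Limitations.** The results classify complexity and do not yet give a practical method. The exponents grow quickly as the margin shrinks, and the constant in Theorem 3.3 is a tower of exponentials of height $O(L)$. The margin in later layers is relative to the $\ell_1$ norm, which is restrictive for dense layers. Exact optimality requires a fixed leak and a margin at every training step. Corollary 3.2 relaxes both but gives only a comparison bound. We do not treat recurrent connections between neurons.

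# Appendix

## A Exact Reconstruction

### A.1 A list that covers all margin neurons

Put $\eta=\gamma/(5\kappa)$ and $B=\lceil2\eta^{-2}\ln(4nT)\rceil$.

**Lemma A.1.** *Let $\mathcal X$ be a family of $n$ sequences. There are lists $\mathcal C_l$ of $l$-layer subnetworks, depending only on $\mathcal X,\beta,\gamma$, with $\ln|\mathcal C_l|\le(2B)^l$ and the following property. For every normalized $l$-layer subnetwork with leaks in $[0,\beta]$, some member of $\mathcal C_l$ has the same output spike train on every $X\in\mathcal X$ on which the subnetwork has margin $\gamma$.*

*Proof.* **The lists.** Each listed neuron takes $b,u\in[-1,1]$ and $r\in[0,1]$ from the multiples of $\eta$. It takes its leak from the multiples of $\eta/(3\kappa)$ in $[0,\beta]$. This gives at most $27\eta^{-5}$ choices.

In $\mathcal C_1$, the weight vector is $\eta$ times a signed sum of at most $\eta^{-2}$ input vectors occurring in $\mathcal X$. In $\mathcal C_l$ for $l\ge2$, the last neuron receives $1/B$ times a signed sum of the outputs of at most $B$ members of $\mathcal C_{l-1}$. Repetitions are allowed. Thus
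$$|\mathcal C_1|\le27\eta^{-5}(2nT+1)^{\eta^{-2}},\qquad|\mathcal C_l|\le27\eta^{-5}(2|\mathcal C_{l-1}|+1)^B.$$
Set $a_l=\ln(3|\mathcal C_l|)$. Since $\ln(81\eta^{-5})\le B$, we have $a_1\le2B$ and $a_l\le B+Ba_{l-1}\le2Ba_{l-1}$. This proves the size bound.

**Approximating the current.** Fix a subnetwork, and let $\mathcal X'\subseteq\mathcal X$ be the sequences on which it has margin $\gamma$. We approximate the input current of its last neuron within $\eta$, at all times on $\mathcal X'$.

For $l=1$, start with $\hat w=0$. While an input vector $x$ has $|\langle w-\hat w,x\rangle|>\eta$, add $\eta\,\mathrm{sign}(\langle w-\hat w,x\rangle)\,x$ to $\hat w$. Each update decreases $\|w-\hat w\|_2^2$ by more than $\eta^2$. Hence there are at most $\eta^{-2}$ updates.

For $l\ge2$, draw $B$ independent terms. Each is input $j$ with sign $\mathrm{sign}(w_j)$ with probability $|w_j|$, and zero with the remaining probability. At a given sequence and time, Hoeffding's inequality shows that their average misses the true current by more than $\eta$ with probability at most $2e^{-B\eta^2/2}\le1/(2nT)$. Some draw is therefore accurate everywhere. By induction, replace each drawn neuron by a member of $\mathcal C_{l-1}$ that agrees with it on $\mathcal X'$.

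**Preserving the spikes.** Round $b,r,u$ and the leak toward zero on their grids. By (1) and (2), $|U^t|\le3\kappa$. As long as all earlier spikes agree,
$$|\hat U^t-U^t|\le\beta|\hat U^{t-1}-U^{t-1}|+4\eta.$$
The current, bias, reset and leak each contribute at most $\eta$ here. The initial error is at most $\eta$, so $|\hat U^t-U^t|\le4\kappa\eta<\gamma$. The spikes at time $t$ agree too, and induction on $t$ finishes the proof. ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal R_l$ be the set of output rasters of admissible $l$-layer subnetworks. By Lemma A.1, each is the raster of a member of $\mathcal C_l$. This gives the bound on $|\mathcal D_\gamma|$.

We compute $\mathcal R_1,\dots,\mathcal R_L$ in order, with one witness per raster. For $l=1$, let $I_i^t=x_i^t$. For $l\ge2$, let $I_i^t$ be the vector of $(i,t)$ entries of all rasters in $\mathcal R_{l-1}$. For each raster $s$ produced by $\mathcal C_l$, put $s_i^0=0$ and consider the constraints
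$$(2s_i^t-1)\Big(\beta^tu+\sum_{\tau=1}^t\beta^{t-\tau}\big(\langle w,I_i^\tau\rangle+b-rs_i^{\tau-1}\big)\Big)\ge\gamma\qquad(i\in[n],\ t\in[T]), \tag{4}$$
together with (2) and $r\le\bar r$.

If they are feasible, induction on $t$ shows that the resulting neuron produces $s$ with margin $\gamma$. Attaching it to the stored witnesses gives an admissible subnetwork.

Conversely, suppose $s\in\mathcal R_l$. For $l=1$, its witness is feasible. For $l\ge2$, every input of its last neuron has a raster in $\mathcal R_{l-1}$. Adding the weights of inputs with equal rasters preserves the current and does not increase the $\ell_1$ norm. So the constraints are again feasible.

For $l\ge2$ this test is a linear program. For $l=1$, we minimize $\|w\|_2^2$ under the linear constraints and compare the result with 1. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980).

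The final-time columns of $\mathcal R_L$ form $\mathcal D_\gamma$. Merging subnetworks with equal columns cannot increase (3). Thus $\mathrm{OPT}_\gamma$ is the value of the Lasso over $\mathcal D_\gamma$, which is another convex quadratic program. We solve it and use one witness per nonzero coefficient. Every step is polynomial in $N$ and $e^\Lambda$. ∎

### A.3 Proof of Corollary 3.2

Use the list $\mathcal C_L$. Replace each subnetwork of the given network by its representative from Lemma A.1, and keep the readout weights. The penalty is unchanged. The mean absolute change in the predictions is at most $\sum_k|\alpha_k|\varepsilon_k$, and this bounds the change in loss. ∎

## B Proof of Theorem 3.3

We construct smaller lists and then apply the test of Appendix A.2. Put $\eta=\gamma/(16\kappa)$ and $A=4\kappa/\gamma$.

**The lists.** For each subspace $W$ spanned by at most $J$ training vectors, define families $\mathcal F_1,\dots,\mathcal F_L$ of neurons with leak $\beta$ and zero reset. Their parameters $b,u$ lie on an $\eta$-grid. In $\mathcal F_1$, the weights range over a Euclidean $\eta$-net of the unit ball of $W$. In $\mathcal F_l$, they range over an $\ell_1$ $\eta$-net of the unit $\ell_1$ ball with coordinates indexed by $\mathcal F_{l-1}$.

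The sizes of these families are bounded in terms of $\beta,\gamma,L$. A rational net in $W$ is obtained by orthogonalizing the spanning vectors, scaling them to lengths in $[1/2,1]$, and taking a grid of coefficients. There are at most $(nT+1)^J$ choices of $W$.

**Choosing the subspace.** Fix an admissible subnetwork of depth $l_0\le L$. Give its last neuron mass $\pi=1$. Define masses backward by $\pi(v')=\sum_v\pi(v)|w_{vv'}|$, where $w_{vv'}$ is the weight from $v'$ to $v$. Each layer has total mass at most 1.

Start with $W=\{0\}$, and let $P$ be the orthogonal projection onto the current $W$. Add a training vector $x$ to $W$ whenever it violates
$$\sum_{v\text{ in layer }1}\pi(v)\langle w_v,x-Px\rangle^2\le1/J. \tag{5}$$
Each addition creates a unit vector $e$, orthogonal to the old $W$, with $\sum_v\pi(v)\langle w_v,e\rangle^2>1/J$. These quantities sum to at most $\sum_v\pi(v)\|w_v\|_2^2\le1$. So (5) holds for all training vectors after fewer than $J$ additions.

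**Representatives.** Map each first-layer neuron $v$ to $\hat v\in\mathcal F_1$ by rounding $Pw_v,b,u$. In later layers, replace each input by its representative, add the weights of equal representatives, and round.

Dropping the reset changes a potential by at most $\kappa\bar r\le\gamma/2$. Rounding changes it by at most $3\kappa\eta<\gamma/4$. Hence $v$ and $\hat v$ can disagree at $(i,t)$ only if $\Delta_v>\gamma/4$, where
$$\Delta_v=\sum_{\tau\le t}\beta^{t-\tau}|\langle w_v,x_i^\tau-Px_i^\tau\rangle|$$
in layer 1, and
$$\Delta_v=\sum_{\tau\le t}\beta^{t-\tau}\sum_{v'}|w_{vv'}|\,\mathbb I\{v'\text{ and its representative disagree at }(i,\tau)\}$$
in later layers.

Let $\epsilon_l$ be the maximum over $(i,t)$ of the mass of disagreeing neurons in layer $l$. By (5) and Minkowski's inequality, $\sum_v\pi(v)\Delta_v^2\le\kappa^2/J$ in layer 1. Therefore $\epsilon_1\le A^2/J$. In layer $l\ge2$ we have $\sum_v\pi(v)\Delta_v\le\kappa\epsilon_{l-1}$, so $\epsilon_l\le A\epsilon_{l-1}$. It follows that
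$$\epsilon_{l_0}\le A^{L+1}/J\le1/2.$$
The last neuron has mass 1, so it never disagrees with its representative. The lists therefore cover every $\mathcal R_l$, and Appendix A.2 gives the algorithm.

**The lower bound.** Take $T=1$ and $x_i^1=e_i$, with $r=u=0$ and $b=-\gamma$ everywhere. Using weights $2\gamma$, a first-layer neuron selects any set of at most $\lfloor1/(4\gamma^2)\rfloor$ samples. A later neuron takes the OR of up to $\lfloor1/(2\gamma)\rfloor$ inputs. All margins are at least $\gamma$, and every $j$-element set of samples is realized. ∎

## C Proof of Lemma 4.1

### C.1 The reset as a latch

Call a neuron a *latch* if $r=20(1+\beta)\gamma$, $b=r/2$ and $u=-10\gamma$. Define its *phase* and *drive* by
$$p^t=(-1)^t(2S^t-1),\qquad G^t=(-1)^t\sum_{\tau=1}^t\beta^{t-\tau}\langle w,I^\tau\rangle.$$
A constant phase means firing at every second step. Since $b-rS^{t-1}=(-1)^t(r/2)p^{t-1}$, equation (1) gives
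$$(-1)^tU^t=G^t+10\gamma F^t,\qquad F^0=-1,\qquad F^{t+1}-p^t=-\beta(F^t-p^t). \tag{6}$$
Whenever $U^t\ne0$, the phase is the sign of $(-1)^tU^t$.

The latch is *settled* after step $t$ if $|F^{t+1}-p^t|\le1/20$. Initially it is settled with phase $-1$. Fix $h\ge1$ with $3\beta^h\le1/20$.

**Lemma C.1.** *Suppose a latch is settled with phase $p$ after step $t-1$.*

1. *If $pG^t\ge-8.5\gamma$, then it keeps its phase, remains settled, and has $|U^t|\ge\gamma$.*
2. *If $-pG^\tau\ge11.5\gamma$ for $t\le\tau<t+h$, then it has phase $-p$ and $|U^\tau|\ge\gamma$ at these steps, and it is settled after them.*

*Proof.* In case 1, $p(-1)^tU^t\ge-8.5\gamma+9.5\gamma=\gamma$. By (6) the latch stays settled.

In case 2, put $p'=-p$. Initially $|F^t-p'|\le2.05$, and by (6) this distance contracts by $\beta$ at each step with phase $p'$. Inductively $p'F^\tau\ge-1.05$, so $p'(-1)^\tau U^\tau\ge11.5\gamma-10.5\gamma=\gamma$. After $h$ steps the distance is at most $3\beta^h$. ∎

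### C.2 Pulses and schedules

Each latch will have drive $G^t=H^t+C^t$, the sum of a data signal and a control signal. A *pulse* sets $C^t$ to a constant for $h$ steps and to zero for one further step. The constant is $4\gamma$ for a *test* and $-12\gamma$ for a *clear*. Outside its pulses, a latch has $C^t=0$.

We will ensure three properties.

- **(a)** At all times, $|H^t|\le8.5\gamma$.
- **(b)** A test asks two questions. During its first $h$ steps, $|H^t-4\gamma z|\le\gamma/2$, where $z\in\{0,1,2\}$ is the number of positive answers.
- **(c)** During a clear, $|H^t|\le\gamma/2$.

By Lemma C.1, these imply that the latch always has margin $\gamma$. A test with two positive answers sets its phase to $+1$. A clear sets it to $-1$. Nothing else changes it.

The control signal is produced by the current $(-1)^t(C^t+\beta C^{t-1})$, with $C^0=0$. This current vanishes outside pulses. It takes at most 16 nonzero values, each of magnitude at most $24\gamma$.

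A first-layer latch receives this current through one private input channel of weight $1/2$. A deeper latch has one private line for each nonzero value, with that value as its weight. A line is a chain of relays starting at a $0/1$ input channel. A relay has
$$w=2\gamma,\qquad r=2\beta\gamma,\qquad b=-(1-\beta)\gamma,\qquad u=-\gamma.$$
Induction gives $U^t=\gamma(2I^t-1)$, so it copies its input with margin $\gamma$.

Put $Q=2^q$. We build a *level-$l$ unit* that stores $(mq)^l$ bits, has its own input channels, and has a latch in layer $l$ as its root. It supports three operations.

- **Idle:** all its inputs are zero for one step, and the root keeps its phase.
- **Clear:** the root receives a clear pulse.
- **Eval$(j,j',\Phi)$:** started with root phase $-1$, it ends with root phase $+1$ exactly when $\Phi(g_j,g_{j'})=1$.

A *schedule* is a concatenation of these operations in which successive Evals are separated by a Clear. We prove by induction on $l$ that every schedule behaves as stated, with margin $\gamma$ at every neuron. The inputs will not depend on the stored string.

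At every level, Eval runs through all pairs $(a,a')$ with $\Phi(a,a')=1$. For each pair it performs one test, with the questions "$g_j=a$?" and "$g_{j'}=a'$?". It remains to implement these questions so that (a)–(c) hold.

### C.3 The first level

The unit stores blocks $g_1,\dots,g_m$. It has two banks of data channels, each indexed by $(i,a)\in[m]\times\{0,1\}^q$. Channel $(i,a)$ has weight $16\gamma\,\mathbb I\{g_i=a\}$. Including the control channel, $\|w\|_2^2=512m\gamma^2+1/4\le1$.

During the first $h$ steps of a test, let $Z^t$ be $(-1)^t/4$ times the indicator of the two queried channels, one in each bank. Let $Z^t=0$ otherwise. Feed the data channels with $Z^t-\beta Z^{t-1}$.

Then $H^t=(-1)^t\langle w,Z^t\rangle$. This equals $4\gamma z$ during those $h$ steps and zero otherwise, so (a)–(c) hold. The input norm is at most $\sqrt2/2+48\gamma<1$.

### C.4 The inductive step

For uniform $s\in\{\pm1\}^m$, put
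$$\mu=\mathbb E\Big[s_1\,\mathbb I\Big\{\sum_is_i>0\Big\}\Big]=2^{-m}\binom{m-1}{(m-1)/2}\ge\frac1{3\sqrt m},\qquad\theta=\frac{4\gamma}{\mu2^mQ}.$$
Choose $q_0$ so that $Q\ge16\kappa/\mu$ and $Q\ge5\cdot2^m(h+1)$. In particular, $(2^m+\kappa)\theta\le\gamma/2$.

**Weights.** A level-$l$ root has two banks of level-$(l-1)$ children. Each bank is indexed by
$$(v,s,\sigma)\in\{0,1\}^q\times\{\pm1\}^m\times\{\pm1\}.$$
The root of child $(v,s,\sigma)$ feeds the parent with weight $\sigma(1+\beta)\theta$. Including the control lines,
$$\|w\|_1\le32\gamma/\mu+384\gamma\le0.48+0.384<1.$$

**Encoding.** Index the parent's blocks as $g_{j,i}$, with $j\in[(mq)^{l-1}]$ and $i\in[m]$. In either bank, child $(v,s,\sigma)$ stores the string whose $j$-th bit is
$$c_j(v,s)=\mathbb I\Big\{\sum_{i=1}^ms_i(-1)^{\langle g_{j,i},v\rangle}>0\Big\}.$$

**Asking a question.** To ask "$g_{j,i}=a$?" in one bank, run through all $(v,s)$, with $v$ in the outer loop. For each pair, select the child with $\sigma=s_i(-1)^{\langle a,v\rangle}$ and run the Eval that reads its $j$-th bit. All other children idle meanwhile.

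Do this for the first question in the first bank, and then for the second question in the second bank. Next apply the parent's test pulse while all children idle. Finally, clear the selected children one at a time in the same order.

Each child sees a valid schedule, so the induction hypothesis applies to it. Outside this procedure all children have phase $-1$.

**The signal.** Let $Y^t$ be $\theta$ times the sum of $\sigma$ over the children with phase $+1$ at time $t$. The data weights sum to zero, so their current is $(-1)^t(1+\beta)Y^t$. Thus $H^0=Y^0=0$ and
$$H^t-Y^t=-\beta(H^{t-1}-Y^{t-1})+\beta(Y^t-Y^{t-1}).$$
At most one child changes phase at each step. Therefore $|H^t-Y^t|\le\kappa\theta$.

Once all selected children with a given $v$ in one bank have been loaded, this group contributes
$$\theta\sum_ss_i(-1)^{\langle a,v\rangle}c_j(v,s)=\frac{4\gamma}Q(-1)^{\langle a\oplus g_{j,i},v\rangle} \tag{7}$$
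to $Y^t$. To see this, substitute $s_{i'}\mapsto s_{i'}(-1)^{\langle g_{j,i'},v\rangle}$ for every $i'$ and use the definition of $\mu$.

Summing (7) over $v$ gives $4\gamma\,\mathbb I\{g_{j,i}=a\}$, which proves (b). During a clear of the parent, $Y^t=0$, which proves (c).

At any time, all groups but one are fully loaded or fully cleared. By (7) these contribute at most $4\gamma$ per bank in absolute value. The remaining group contributes at most $2^m\theta$. Hence $|H^t|\le8\gamma+(2^m+\kappa)\theta\le8.5\gamma$, which proves (a).

### C.5 Size

Only one pulse runs in the whole unit at any time, so every input vector has norm at most 1. Let $\tau_l$ be the maximal length of an Eval at level $l$, and let $d_l$ be the number of input channels. Then
$$\tau_1\le Q^2(h+1),\qquad\tau_l\le Q^2\big(h+1+2^{m+1}Q(\tau_{l-1}+h+1)\big),$$
$$d_1=2mQ+1,\qquad d_l\le2^{m+2}Qd_{l-1}+16.$$
Our choice of $q_0$ gives $\tau_l\le Q^{4l}$ and $d_l\le Q^{2l}$.

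Run one Eval at level $L$ and idle until time $T$. For even $T$, the final spike is 1 exactly when the phase is $+1$. For odd $T$, use the negated predicate. The construction is explicit and takes time $T^{O(1)}$. ∎

## D Proof of Theorem 4.3

### D.1 Label Cover

A Label Cover instance is a bipartite multigraph with left alphabet $\Sigma$, right alphabet $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling $(a_\xi)$ satisfies $e=(\xi,\zeta)$ if $\pi_e(a_\xi)=a_\zeta$. We use the following result.

**Theorem (Moshkovitz & Raz, 2010).** *For every constant $\delta>0$, 3SAT with $v$ clauses reduces in polynomial time to Label Cover with $v^{1+o(1)}$ edges and alphabets of constant size. Satisfiable formulas give fully satisfiable instances. For unsatisfiable formulas, every labeling satisfies at most a $\delta$ fraction of the edges.*

We may assume that the graph has $s$ vertices with $v\le s\le v^{1+o(1)}$, that it has polynomially many edges, and that each vertex lies on at most a $4/s$ fraction of the edges.

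To arrange this, remove isolated vertices and repeat all edges equally until there are at least $v$. Replace each vertex $\xi$ by $c_\xi$ copies, where $c_\xi$ is the least power of two at least its degree. Replace each edge by all pairs of copies, each repeated $c_{\max}^2/(c_\xi c_\zeta)$ times. If there were $E_0$ edges before this replacement, then $2E_0\le s\le4E_0$, and each copy lies on at most a $1/E_0$ fraction of the new edges. Choosing one random copy of each vertex shows that the optimum is unchanged.

A *literal* is a pair $(\xi,a)$ of a vertex and a label. There are $M=O(s)$ literals. A set $A$ of literals *covers* $e=(\xi,\zeta)$ if it contains both $(\xi,a)$ and $(\zeta,\pi_e(a))$ for some $a$.

Let $K$ be an integer constant, fixed in D.2, and take $\delta=\varepsilon^3/(32K^2)$. For an unsatisfiable formula,
$$|A|\le Ks\quad\Longrightarrow\quad A\text{ covers at most an }\varepsilon\text{ fraction of the edges}. \tag{8}$$
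Indeed, let $A_\xi$ be the set of labels listed at $\xi$. The mean of $|A_\xi|+|A_\zeta|$ over edges is at most $4K$. So this sum is at most $8K/\varepsilon$ on all but an $\varepsilon/2$ fraction of edges. Choosing labels uniformly from the lists satisfies each such covered edge with probability at least $(\varepsilon/4K)^2$. The covered fraction is therefore at most $\varepsilon/2+\delta(4K/\varepsilon)^2=\varepsilon$.

### D.2 The reduction

Throughout, $v$ is large. Put $\ell=\lceil\log_2s\rceil$. Let $m$ be as in Lemma 4.1, let $q$ be the least integer with $(mq)^L\ge4s\ell$, and put $T=2^{4Lq}$. Then $q^L\le4s\ell$ and $q\ge2\ell$.

Each vertex receives a *record* of $2\ell$ bits in the stored string, holding a label and an $\ell$-bit key. A block holds at least $q/(4\ell)$ whole records, so all $s$ records fit.

**The possible inputs.** Let $R=(R_a)_{a\in\Sigma}$ range over tuples of functions of the form
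$$R_a(k)=(-1)^{\langle z_a,k\rangle+c_a},\qquad k,z_a\in\{0,1\}^{2\ell},\quad c_a\in\{0,1\}.$$
For uniform $R$, the functions are independent. The values of each at two distinct points are independent uniform signs.

For an edge $e=(\xi,\zeta)$, let $X_{e,R}$ be the sequence from Lemma 4.1 for the following predicate. Read the record $(a,k)$ of $\xi$ and the key $k'$ of $\zeta$, and accept if $R_a(k,k')=1$. Invalid records are rejected. This predicate depends on at most two blocks.

The family $\mathcal X=(X_{e,R})$ has size polynomial in $v$, which is at most $T$. Apply Lemma A.1 to $\mathcal X$ with margin $\gamma'$. It gives a list $\mathcal C_L$ with
$$\log_2|\mathcal C_L|\le C_1q^L\le4C_1s\ell. \tag{9}$$
The constant $C_1$ depends only on $\beta,\gamma',L$. In particular it does not depend on $\delta$, so we may fix $K=\lceil8C_1\rceil+2$.

**The training set.** Draw a table $f$ of independent uniform keys $f(\xi,a)\in\{0,1\}^\ell$, one for each literal. For $e=(\xi,\zeta)$ and $R$, put
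$$\chi_a=R_a\big(f(\xi,a),\,f(\zeta,\pi_e(a))\big),\qquad a\in\Sigma.$$
Include $X_{e,R}$ with label 1 if all $\chi_a=1$, and with label 0 if all $\chi_a=-1$. Discard it otherwise.

Every edge contributes the same number of samples, half with each label. The instance has length $N=2^{O(q)}$ and is built in time $2^{O(q)}$. The list $\mathcal C_L$ does not depend on $f$, and it is used only in the analysis.

### D.3 Completeness

Given a satisfying labeling, store $(a_\xi,f(\xi,a_\xi))$ in the record of each vertex. On a training sequence $X_{e,R}$, the memory subnetwork fires at time $T$ exactly when $\chi_{a_\xi}=1$. Its output is therefore the label. It is admissible, so readout weight 1 gives $\mathrm{OPT}_\gamma\le\lambda=\varepsilon$.

### D.4 Soundness

Suppose the formula is unsatisfiable. Fix a function $\psi:\mathcal X\to\{0,1\}$, and write $\psi_e(R)=\psi(X_{e,R})$. Inner products below are expectations over uniform $R$. The correlation of $\psi$ with the labels is
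$$\mathrm{cor}_f(\psi):=\frac1n\sum_i(2y_i-1)\psi(X_i)=\mathbb E_e\langle\psi_e,\phi_{f,e}\rangle,$$
where
$$\phi_{f,e}=\frac12\Big(\prod_a(1+\chi_a)-\prod_a(1-\chi_a)\Big).$$
The function $\phi_{f,e}$ has mean zero and squared norm $2^{|\Sigma|-1}$. Also $|\langle\psi_e,\phi_{f,e}\rangle|\le1/2$.

If two tables give different key pairs on $e$ for every $a\in\Sigma$, their $2|\Sigma|$ signs are independent. The two functions $\phi$ are then orthogonal.

Call $f$ *bad* for $\psi$ if $|\mathrm{cor}_f(\psi)|>\varepsilon$. Choose bad tables $f_1,f_2,\dots$ for as long as possible, subject to $|A_j|\le Ks$, where
$$A_j=\{\text{literals at which }f_j\text{ agrees with some }f_i,\ i<j\}.$$

If $A_j$ does not cover $e$, then $\phi_{f_j,e}$ is orthogonal to every earlier $\phi_{f_i,e}$. Bessel's inequality gives, for each $e$,
$$\sum_j\mathbb I\{A_j\text{ does not cover }e\}\,\langle\psi_e,\phi_{f_j,e}\rangle^2\le2^{|\Sigma|-1}. \tag{10}$$
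By (8), covered edges contribute at most $\varepsilon/2$ in absolute value to $\mathrm{cor}_{f_j}(\psi)$. The uncovered edges thus contribute more than $\varepsilon/2$. By Cauchy–Schwarz, each summand of (10) has mean greater than $\varepsilon^2/4$ over $e$. The process therefore stops after at most $J_0=2^{|\Sigma|+1}/\varepsilon^2$ tables.

By maximality, every bad table has more than $Ks$ literals at which it agrees with some chosen table. For uniform $f$, it follows that
$$\Pr[f\text{ is bad for }\psi]\le2^M(J_02^{-\ell})^{Ks}\le2^{-Ks\ell/2}.$$
By (9) and the choice of $K$, with probability at least $1-2^{-s\ell}$ the table $f$ is bad for no member of $\mathcal C_L$.

The training set is a subfamily of $\mathcal X$. By Lemma A.1, every subnetwork that is admissible at margin $\gamma'$ agrees on it with a member of $\mathcal C_L$. On the event above, every column of $\mathcal D_{\gamma'}$ thus has correlation at most $\varepsilon$ in absolute value.

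Consider a parallel network built from these columns, and put $\rho=\varepsilon\|\alpha\|_1$. Its predictions have correlation at most $\rho$, while the label vector itself has correlation $1/2$. By Cauchy–Schwarz, its objective is at least
$$\big(\max\{1/2-\rho,\,0\}\big)^2+\rho\ge1/4.$$
Hence $\mathrm{OPT}_{\gamma'}\ge1/4$.

### D.5 Running time

We have $\log N=O(q)$ and $q\le v^{1/L+o(1)}$. Since $L\ge2$, the reduction takes time $2^{o(v)}$. A distinguishing algorithm with running time $\exp(O(\log^{L-\varepsilon}N))$ would take time $\exp(v^{1-\varepsilon/L+o(1)})=2^{o(v)}$. Together they would decide 3SAT with bounded error in time $2^{o(v)}$, contradicting randomized ETH. ∎
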